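# Structure of the Extreme Points of the Subtour Polytope, and the 4/3 Bound for 18 Cities from the Computed Gap for 16

Claude

*Autonomous unpublished manuscript*

**Abstract**

The integrality gap of the subtour relaxation of the metric Symmetric Travelling Salesman Problem is conjectured to be 4/3. For a fixed number $n$ of cities the conjecture has been checked by generating extreme points on a computer: for $n\le 12$ by Boyd and Elliott-Magwood, and recently for $n\le16$ by Cook, Hougardy and Petrich.

For $n\ge17$ we show how an upper bound between 11/9 and 4/3 on the gap for $n-1$ or $n-2$ cities yields a bound for $n$ cities, with no enumeration. Taking the computed value 27/22 for $n=16$ as input, we find that the gap is less than 9/7 for $n=17$ and at most 4/3 for $n=18$. The proof rests on new structural results. One of them says that an extreme point with exactly three maximal paths of 1-edges is half-integral. We also prove Pritchard's conjecture that, for $n\ge6$, the largest degree in the support of an extreme point is $\lceil n/2\rceil$.

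## § 1. Introduction

An instance of the *metric Symmetric Travelling Salesman Problem* (STSP) is a complete graph $K_n=(V,E)$ with costs $c\ge0$ that obey the triangle inequality. The task is to find the least cost $\mathrm{OPT}(c)$ of a Hamiltonian cycle, or *tour*. The standard lower bound is the value $\mathrm{LP}(c)$ of the *Subtour Elimination Problem* (SEP), in which $cx$ is minimized over the polytope $S^n$ given by

$$x(\delta(v))=2\quad(v\in V),\qquad x(\delta(S))\ge2\quad(\emptyset\ne S\subsetneq V),\qquad x\ge0 .$$

Let $\alpha_n$ be the least number such that $\mathrm{OPT}(c)\le\alpha_n\mathrm{LP}(c)$ for all metric costs on $n$ vertices. The 4/3 conjecture asserts that $\alpha_n\le4/3$ for every $n$. The general upper bound of 3/2 [18], [15] has been lowered by a very small constant [13].

One line of work attacks the conjecture one value of $n$ at a time. Benoit and Boyd [2] found $\alpha_n$ for $n\le10$ from a list of the extreme points of $S^n$, and conjectured a formula for all $n$. Boyd and Elliott-Magwood [4] used structural results on the extreme points to reach $\alpha_{11}=19/16$ and $\alpha_{12}=6/5$. Cook, Hougardy and Petrich have since carried the computation to $n=16$ ([7, Table 4]; see also the summary in [3]). The lists grow quickly: there are 319,185,400 non-isomorphic extreme points already for $n=15$. The two values that concern us, both of them as predicted in [2], are

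$$\alpha_{15}=\frac{11}{9},\qquad \alpha_{16}=\frac{27}{22}.\tag{1.1}$$

We quote these figures without having checked them, and we display them as hypotheses in the one theorem that uses them.

A second line of work allows any $n$ but restricts the optimal solution of the SEP. The 4/3 bound is known for half-integral cycle cut points [12] and half-integral square points [3]. It is also known for solutions with at most $n+6$ non-zero components [17], later extended by the same authors to $n+8$ (see [3]). These classes do not exhaust the extreme points for $n=17$ or $18$, which need not be half-integral and can have $2n-3$ non-zero components.

In this paper we go beyond the range of the enumerations. In Section 2 we describe a reduction for extreme points, and settle a conjecture on their degrees which Pritchard [14] drew from the data of [2] and [4]. In Section 3 we use the tree of tight cuts to show that an extreme point with few 1-edges is highly constrained. In Section 4 we use this structure to bound the cost of leaving one or two vertices out of a tour and then putting them back. Together with (1.1), this gives our main result (Theorem 4.5):

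$$\alpha_{17}<\frac97,\qquad \alpha_{18}\le\frac43 .$$

Thus, given the computations just cited, the 4/3 conjecture holds for all metric instances with at most 18 cities. We do not determine the exact values of $\alpha_{17}$ and $\alpha_{18}$.

The rest of this section fixes our notation. For $S\subseteq V$, the sets $\delta(S)$ and $\gamma(S)$ consist of the edges with exactly one end and with both ends in $S$. For disjoint $A,B\subset V$, we write $x(A:B)$ for the total value of the edges between them. Hence

$$x(\delta(A\cup B))=x(\delta(A))+x(\delta(B))-2x(A:B).\tag{1.2}$$

Let $x\in S^n$. Its *support graph* $G_x=(V,E_x)$ has the edges with $x_e>0$. Degrees and neighbours refer to this graph, and $\mu(v)$ is the largest value of an edge at $v$. A set $S$ is *tight* if $x(\delta(S))=2$. For $\emptyset\neq S\subsetneq V$ we have $x(\gamma(S))\le|S|-1$, with equality exactly when $S$ is tight. Shrinking a tight set $S$ to one vertex, and adding the values of parallel edges, gives a point denoted $x\downarrow S$. Two sets $S,X$ *cross* if $S\cap X$, $S\setminus X$, $X\setminus S$ and $V\setminus(S\cup X)$ are all non-empty. If two tight sets cross, then these four sets are tight, by submodularity of the cut function.

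A *1-edge* is an edge of value 1. If $x$ is not a tour, its 1-edges form vertex-disjoint maximal paths, called *1-paths*. A vertex is *free* if it meets no 1-edge. A free vertex $v$ is a *hinge* if $V\setminus\{v\}$ is the disjoint union of two tight sets $A$ and $B$. In that case (1.2) gives

$$x(v:A)=x(v:B)=x(A:B)=1.\tag{1.3}$$

Since a hinge is free, it has at least two neighbours in $A$ and at least two in $B$.

## § 2. Results on extreme point structure and reduction

We need four known results. The second is the usual uncrossing theorem.

**Theorem 2.1** (Boyd and Pulleyblank [5]). *Every extreme point of $S^n$, $n\geq 3$, has at least three 1-edges.* □

**Theorem 2.2** (Cornuéjols et al. [8]; see also Jain [11]). *Let $x$ be an extreme point of $S^n$, and let $\mathcal F$ be any inclusionwise maximal family of pairwise non-crossing tight sets. If $z\in\mathbf R^{E_x}$ satisfies $z(\delta(S))=0$ for all $S\in\mathcal F$, then $z=0$.* □

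Such a family contains all singletons and is closed under complements.

**Theorem 2.3** (Benoit and Boyd [2]). *If $x$ is an extreme point of $S^n$, $n\ge4$, and $uv$, $vw$ are distinct 1-edges, then $x\downarrow\{u,v\}$ is an extreme point of $S^{n-1}$.* □

**Theorem 2.4** (Cunningham; see [5] and [4, Theorem 2.9]). *Let $x$ be an extreme point of $S^n$, and let $z$ be a vertex of degree 3 with $x_{zw}=1$, $x_{za}=t$ and $x_{zb}=1-t$. Replace $z$ by two vertices $u,v$ with $x_{uv}=1$, $x_{ua}=x_{vw}=t$ and $x_{vb}=x_{uw}=1-t$. The result is an extreme point of $S^{n+1}$.* □

Call a tight set of size 3 that contains no 1-edge a *fractional triangle*. The next lemma is the triangle case of [4, Theorem 2.12]. We include a proof because we need its details.

**Lemma 2.5.** *Let $S=\{a,b,c\}$ be a fractional triangle of an extreme point $x$ of $S^n$. Then $0<x(v:V\setminus S)<1$ for each $v\in S$, so the vertices of $S$ are free. No vertex outside $S$ has two neighbours in $S$, and $x\downarrow S$ is an extreme point of $S^{n-2}$.*

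*Proof.* The three edges in $S$ have values less than 1 with sum 2, so they are all positive. Also $x(a:V\setminus S)=2-x_{ab}-x_{ac}=x_{bc}$, and similarly for $b$ and $c$. This proves the first assertion.

No tight set $X$ crosses $S$, since otherwise $S\cap X$ or $S\setminus X$ would be a tight pair, that is, a 1-edge. Hence every tight cut other than $\delta(a),\delta(b),\delta(c)$ has the form $\delta(X)$ with $X\subseteq V\setminus S$.

Let $z$ be a vector on $E_x\setminus\gamma(S)$ with $z(\delta(X))=0$ for all tight $X\subseteq V\setminus S$. The incidence matrix of a triangle is non-singular, so $z$ extends to $\gamma(S)$ in such a way that $z(\delta(v))=0$ for $v\in S$. As $x$ is extreme, $z=0$. Two edges from one outside vertex into $S$ would give a non-zero $z$ of this kind, with entries $1$ and $-1$. So there are no such edges, and $x\downarrow S$ is determined by its tight constraints. □

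Call an extreme point *reduced* if its 1-edges form a matching and it has no fractional triangle. Let $x$ be an extreme point that is not a tour, with $k$ 1-paths. We obtain a reduced extreme point $x^*$ from it in two steps.

1. For each 1-path $v_0v_1\dots v_s$, shrink $\{v_0,\dots,v_{s-1}\}$ by repeated use of Theorem 2.3. No parallel edges arise, because the outer ends of two adjacent 1-edges are not adjacent.
2. Shrink fractional triangles, one at a time, until none is left. By Lemma 2.5 no parallel edges arise, and each new vertex is free.

The point $x^*$ has exactly $k$ 1-edges. In particular $k\ge3$, by Theorem 2.1.

Our first new result strengthens Theorem 2.1 when there is a vertex of large degree. It also proves Conjecture 13 of Pritchard [14], where the upper bound recorded is $n-3$. The rank count is of the kind used for bounded degree spanning trees in [10] and [16]. The later sections do not depend on this result.

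**Theorem 2.6.** *Let $x$ be an extreme point of $S^n$, and let $r$ be a vertex of degree $\Delta$. Then at least $\Delta-1$ of the 1-edges are not incident with $r$, and $\Delta\le\lceil n/2\rceil$. The latter bound is attained for every $n\ge6$.*

*Proof.* Take $\mathcal F$ as in Theorem 2.2. Its members that avoid $r$ form a laminar family $\mathcal L$, which includes $V\setminus\{r\}$. Let $F$ be the set of edges not incident with $r$ that satisfy $0<x_e<1$. Partition $F$ into non-empty classes $F_1,\dots,F_p$ according to the smallest member of $\mathcal L$ that contains both ends of the edge. Since $x(\gamma(S))$ is an integer for all $S\in\mathcal L$, each $x(F_i)$ is an integer. It is less than $|F_i|$, and so $x(F)\le|F|-p$.

Let $N$ be the set of neighbours of $r$, and let $W$ be the set of vertices outside $N\cup\{r\}$ that meet $F$. We claim that $|F|\le p+|W|$. Otherwise some non-zero $z\in\mathbf R^F$ has sum zero on each $F_i$ and at each vertex of $W$. Put $z_{ru}=-z(\delta(u)\cap F)$ for $u\in N$, and $z_e=0$ on the remaining edges of $E_x$. Then $z(\delta(u))=0$ for all $u\ne r$, and $z(\gamma(S))=0$ for all $S\in\mathcal L$. Hence $z(\delta(S))=0$ for all $S\in\mathcal F$, contrary to Theorem 2.2. It follows that

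$$x(F)\le|W|\le n-1-\Delta.\tag{2.1}$$

The edges not incident with $r$ have total value $n-2$. So the number of 1-edges among them is $n-2-x(F)\ge\Delta-1$.

For $u\in N\cup W$, the number $x(\delta(u)\cap F)+x_{ru}$ is a positive integer. Summing over these vertices gives $2x(F)+2\ge\Delta+|W|$. With (2.1) we get $\Delta-2\le|W|\le n-1-\Delta$, and so $\Delta\le\lceil n/2\rceil$.

For each $t\ge3$, Pritchard [14, Section 4] constructs an extreme point of $S^{2t}$ in which a vertex $w$ of degree $t$ is joined by a 1-edge to a vertex $z$ of degree 3 (his vertices 1 and 2). Applying Theorem 2.4 to this edge gives an extreme point of $S^{2t+1}$ in which $w$ has degree $t+1$. □

## § 3. Results on the tree of tight cuts of an extreme point

Let $x$ be a reduced extreme point of $S^n$ with $k$ 1-edges, and let $Q$ be the set of their $2k$ ends. The 1-edges give $k$ disjoint tight pairs. Extend these pairs to a family $\mathcal F$ as in Theorem 2.2.

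The family is represented by a tree $T$ whose leaves are the vertices of $V$. We call its other vertices *nodes*; they have degree at least 3. The members of $\mathcal F$ are the sets of leaves that lie on one side of an edge of $T$. This is a variant of the Laminar Basis Tree of [4], in which we do not ask the cuts to be linearly independent.

The two ends of a 1-edge are attached to a common node of degree 3, which we call a *pair node*. Let $R_0$ be the set of free vertices attached to nodes of degree 3. These vertices are hinges. Let $R_1$ be the set of all other free vertices, and let $D$ be the sum of $d-3$ over all nodes, where $d$ is the degree of the node in $T$. The next proposition refines the edge count of Boyd and Pulleyblank [5].

**Proposition 3.1.** *For a reduced extreme point with $k$ 1-edges,*

$$\sum_{v\in Q}(\deg v-3)+\sum_{v\in R_0}(\deg v-4)+\sum_{v\in R_1}(\deg v-3)+(2D-|R_1|)\le2k-6,\tag{3.1}$$

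*and every summand on the left is non-negative.*

*Proof.* A vertex of degree 2 would meet two 1-edges, so all degrees are at least 3. Hinges have degree at least 4.

Since $T$ has at least three nodes, a node of degree $d$ has at most $d-1$ leaves attached. If $d=4$ it has at most two, since three would form a fractional triangle. So a node of degree $d\ge4$ has at most $2(d-3)$ leaves attached, with equality possible only for $d=4$ and $d=5$. Hence $|R_1|\le2D$.

The tree $T$ has $2n-3-D$ edges. By Theorem 2.2, $|E_x|\le2n-3-D$, and so

$$\sum_{v\in V}(\deg v-4)\le-6-2D .$$

Adding $|Q|+2D=2k+2D$ to both sides gives (3.1). □

We now return to arbitrary extreme points. The next theorem is the form in which (3.1) is used in Section 4.

**Theorem 3.2.** *Let $x$ be an extreme point of $S^n$ that is not a tour, with $k$ 1-paths. The vertices other than the $2k$ ends of these paths can be partitioned into sets $X,Y,Z$, possibly empty, such that*

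1. $\sum_{v\in X}\mu(v)\ge\frac23|X|$,
2. *every vertex of $Y$ is a hinge, and*
3. *every vertex of $Z$ has degree at least 4, and $\sum_{v\in Z}(\deg v-3)\le2k-6$.*

*Proof.* Apply Proposition 3.1 to $x^*$. Each free vertex $v$ of $x^*$ represents a set $V_v$ of free vertices of $x$. If $V_v=\{v\}$, then $v$ has the same degree in both points, and if it is a hinge of $x^*$ then it is a hinge of $x$. Let $Y$ consist of such vertices in $R_0$, and let $Z$ consist of such vertices in $R_1$ that have degree at least 4. Statements 2 and 3 follow.

The remaining set $X$ consists of the inner vertices of 1-paths, some vertices of degree 3, and the sets $V_v$ with $|V_v|>1$. Vertices of the first two kinds have $\mu\ge2/3$.

A set $V_v$ of the third kind is built from $v$ by repeatedly replacing a vertex with a fractional triangle. Such a step does not change $\mu$ at any other vertex. Let the new triangle have edge values $p\ge q\ge t$, where $p+q+t=2$. Two of its vertices have $\mu\ge p$, and the third has $\mu\ge q$. So the three values of $\mu$ sum to at least 2, and any two of them sum to at least $4/3$.

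After the first step, therefore, we have three vertices whose values of $\mu$ sum to at least 2. In each later step, one new vertex inherits the heaviest edge of the replaced vertex. Hence the number of vertices grows by 2, while the sum grows by at least $4/3$. This proves statement 1. □

For $k=3$ the right side of (3.1) is zero, and we can say much more.

**Theorem 3.3.** *Let $x$ be an extreme point of $S^n$ with exactly three 1-paths. Then $x$ is half-integral, and every tight set with at least two vertices is the disjoint union of two tight sets.*

*Proof.* First suppose that $x$ is reduced. Every summand in (3.1) is zero. So the vertices of $Q\cup R_1$ have degree 3 and those of $R_0$ have degree 4. Moreover, a node of degree greater than 3 either has degree 4 and two leaves, or has degree 5 and four leaves.

Consider the second possibility. The four leaves form a tight set $W$ of free vertices. For $v\in W$ we have $x(v:W\setminus\{v\})=3-x(\gamma(W\setminus\{v\}))\ge1$, so $v$ has at least two neighbours in $W$. Hence $W$ contains a 4-cycle of $G_x$. Giving its edges the values $1$ and $-1$ alternately contradicts Theorem 2.2. So this possibility does not occur.

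Now consider a node of degree 4 with leaves $v,w$, and let $A,B$ be the leaf sets of its other two branches. By the maximality of $\mathcal F$, no union of two of $\{v\},\{w\},A,B$ is tight. By (1.2), the value between any two of these sets is less than 1. Since $v$ has degree 3 and total value 2, it has exactly one edge to each of $w$, $A$ and $B$. Likewise $w$ has exactly one edge to each of $A$ and $B$. Call $vw$ a *middle edge*.

Define $\hat x\in\mathbf R^{E_x}$ to be 1 on the 1-edges and the middle edges, and $1/2$ elsewhere. Then $\hat x(\delta(v))=2$ for every vertex $v$. We show that $\hat x$ has value 2 on every other cut of $\mathcal F$ as well.

Delete the leaves of $T$. The leaves of the remaining tree are exactly the three pair nodes, so it consists of three paths that meet at one node. Follow one of these paths from its pair node. The members of $\mathcal F$ on the side of that node form an increasing chain. The first is the pair itself, whose cut has $\hat x$-value 2. Each later set has the form $A\cup M$, where $A$ is the previous set and $M$ is either one vertex of $R_0$ or the two ends of a middle edge. In both cases $\hat x(\delta(M))=2$, and exactly two edges join $M$ to $A$, each of $\hat x$-value $1/2$. By (1.2), $\hat x(\delta(A\cup M))=\hat x(\delta(A))=2$.

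Theorem 2.2 now gives $x=\hat x$. So $x$ is half-integral. There are no middle edges, because their ends would be free vertices on a 1-edge. Thus every node of $T$ has degree 3.

Next let $x$ be arbitrary, and apply the above to $x^*$. Suppose that a triangle was shrunk in forming $x^*$, and consider the last one. The value from each of its vertices to the outside is a multiple of $1/2$, and lies strictly between 0 and 1 by Lemma 2.5. The three values then sum to $3/2$, although the triangle is tight. Hence no triangle was shrunk. So $x$ arises from $x^*$ by subdividing 1-edges, and is half-integral.

For each 1-path $v_0\dots v_s$, expand the leaf of $T$ that represents $\{v_0,\dots,v_{s-1}\}$, using the nested tight sets $\{v_0,\dots,v_i\}$. This gives a tree of tight cuts of $x$ in which all nodes have degree 3.

Finally, let $S$ be tight with $|S|\ge2$. If $S$ crosses a tight set $S'$, then it splits into the tight sets $S\cap S'$ and $S\setminus S'$. Otherwise $S$ is one side of an edge of our tree, since a tree whose nodes all have degree 3 cannot be refined. The node at that end of the edge splits $S$ into two tight sets. □

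The two conclusions of Theorem 3.3 are exactly the hypotheses of the following result.

**Theorem 3.4** (Jin, Klein and Williamson [12]). *Let $x\in S^n$ be half-integral, and suppose that every tight set with at least two vertices is the disjoint union of two tight sets. Then $\mathrm{OPT}(c)\le\frac43cx$ for all metric costs $c$.* □

**Corollary 3.5.** *If $x$ is an extreme point of $S^n$ with exactly three 1-paths, then $\mathrm{OPT}(c)\le\frac43cx$ for all metric costs $c$.* □

## § 4. An application: Bounding the integrality gap for $n=17$ and $n=18$

The plan is to use a bound on $\alpha_{n-j}$ to find a random closed walk that may miss $j$ chosen vertices, and then to attach each missed vertex by a doubled edge. A vertex is cheap to treat in this way if it has a heavy edge or is a hinge. Theorem 3.2 supplies many such vertices.

Expressing an integrality gap through convex combinations is due to Goemans [9] and to Carr and Vempala [6]. Villa et al. [17] extend walks from a smaller point to a larger one when the new vertices subdivide 1-edges. Attaching the vertices missed by random walks is also a step in algorithms for other routing problems, such as [1]. We use the monotonicity theorem of Shmoys and Williamson [15]: for metric costs, the value of the SEP on a subset of at least three vertices is at most its value on all of $V$.

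**Lemma 4.1.** *Let $x\in S^n$, let $U\subset V$ have size $j\le n-3$, and let $\alpha\ge\alpha_{n-j}$. There is a random closed walk in $G_x$ that visits every vertex of $V\setminus U$, and whose edge multiplicities $m_e$ satisfy $m_e\le2$ and $\mathbf E[m_e]\le\alpha x_e$.*

*Proof.* Let $\mathcal H$ be the finite set of multiplicity vectors of closed walks in $G_x$ that visit all of $V\setminus U$ and use no edge more than twice. Take any lengths $\ell\ge0$ on $E_x$, and let $d$ be the resulting shortest path metric on $V$. By monotonicity, the SEP on $V\setminus U$ has value at most $dx\le\ell x$. Hence some tour of $V\setminus U$ has $d$-cost at most $\alpha\,\ell x$.

Replace the edges of this tour by shortest paths. While some edge is used more than twice, delete two copies of it; this preserves connectivity and parity. We obtain $m\in\mathcal H$ with $\ell m\le\alpha\,\ell x$. Since $\ell\geq0$ was arbitrary, no hyperplane separates $\alpha x$ from $\operatorname{conv}(\mathcal H)+\mathbf R_+^{E_x}$. So $\alpha x$ dominates a convex combination of members of $\mathcal H$. □

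Fix $\alpha$ with $1\le\alpha<2$, and put $f(t)=1/(2-\alpha t)$. This function is increasing and convex on $[0,1]$. For $x\in S^n$ define

$$w_v=\begin{cases}\max\{f(\mu(v)),\,1/\alpha\}&\text{if $v$ is a hinge,}\\ f(\mu(v))&\text{otherwise,}\end{cases}\qquad\quad \Omega(x)=\sum_{uv\in E_x}x_{uv}\max\{w_u,w_v\}.$$

Note that $1/2\le w_v\le f(1)$ for all $v$.

**Proposition 4.2.** *Let $j\in\{1,2\}$, $n\ge j+3$, $x\in S^n$ and $\alpha_{n-j}\le\alpha<2$. If $j=2$, assume also that $\Omega(x)\ge12f(1)$. Then for all metric costs $c$,*

$$\mathrm{OPT}(c)\le\Big(\alpha+\frac{j}{\Omega(x)}\Big)cx .$$

*Proof.* Write $\Omega=\Omega(x)$. For each vertex $v$, let $e_v$ be a cheapest edge of $G_x$ at $v$, and let $h_v$ be an edge at $v$ of value $\mu(v)$. Put $\lambda_v=c_{e_v}/w_v$. Then

$$c_{ab}\ge\max\{\lambda_aw_a,\lambda_bw_b\}\qquad\text{for all }ab\in E_x.\tag{4.1}$$

We first choose a set $U$ of $j$ vertices with

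$$\sum_{v\in U}\lambda_v\le\frac{j}{\Omega}\,cx.\tag{4.2}$$

Let $u$ minimize $\lambda$ over $V$. By (4.1), $cx\ge\lambda_u\Omega$, so for $j=1$ we take $U=\{u\}$.

For $j=2$, let $K$ be the set of ends of $e_u$ and $h_u$, so that $|K|\le3$. Let $u'$ minimize $\lambda$ over $V\setminus K$, and take $U=\{u,u'\}$. The edges that meet $K$ have total value at most 6. Their contribution $\Omega_0$ to $\Omega$ is therefore at most $6f(1)\le\Omega/2$. By (4.1) and $\lambda_u\le\lambda_{u'}$,

$$cx\ge\lambda_u\Omega_0+\lambda_{u'}(\Omega-\Omega_0)\ge\tfrac12(\lambda_u+\lambda_{u'})\Omega ,$$

which is (4.2). Since $u'\notin K$, we also have $e_u\ne e_{u'}$ and $h_u\ne h_{u'}$.

Take the random walk of Lemma 4.1 for $U$. Let $s_e=\alpha x_e-\mathbf E[m_e]\ge0$, and let $p_v$ be the probability that the walk misses $v$. For each missed vertex $v$, add two copies of $e_v$. All degrees remain even, and the resulting multigraph is connected and spans $V$. Indeed, if both $u$ and $u'$ are missed, then at most one of $e_u,e_{u'}$ is the edge $uu'$, so both vertices become joined to the walk. Shortcutting an Euler tour and taking expectations gives

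$$\mathrm{OPT}(c)\le\alpha\,cx-\sum_{e\in E_x}s_ec_e+\sum_{v\in U}2p_vc_{e_v}.\tag{4.3}$$

We claim that $2p_v\le1/w_v+s_{h_v}$ for each $v\in U$. There are two cases.

- Suppose that $w_v=f(\mu(v))$. The edge $h_v$ is used at most twice, and is not used when $v$ is missed. So $\alpha\mu(v)-s_{h_v}\le2(1-p_v)$, which is the claim.
- Otherwise $v$ is a hinge and $w_v=1/\alpha$. The sets $A$ and $B$ in (1.3) each have at least two vertices, so each contains a vertex outside $U$. A walk that misses $v$ must therefore use edges between $A$ and $B$ at least twice. Hence $2p_v\le\alpha\,x(A:B)=\alpha$, and the claim holds again.

Since $c_{e_v}\le c_{h_v}$, the claim gives $2p_vc_{e_v}\le\lambda_v+s_{h_v}c_{h_v}$. The edges $h_v$, $v\in U$, are distinct. So (4.3) yields $\mathrm{OPT}(c)\le\alpha\,cx+\sum_{v\in U}\lambda_v$, and (4.2) completes the proof. □

It remains to bound $\Omega(x)$ from below for extreme points. Put

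$$\Psi_n(\alpha)=\frac7{2-\alpha}+\frac{n-7}{\alpha},\qquad \Phi_n(\alpha)=\frac9{2-\alpha}+\frac2{4-\alpha}+\frac{n-10}{\alpha}.$$

**Lemma 4.3.** *Let $n\ge17$ and $11/9\le\alpha\le4/3$. Let $x$ be an extreme point of $S^n$ that is not a tour, with $k$ 1-paths. Then $\Omega(x)\ge\Psi_n(\alpha)$. If $k\ge4$, then $\Omega(x)\ge\Phi_n(\alpha)\ge12f(1)$.*

*Proof.* In the given range of $\alpha$ we have

$$\frac97\le f(1)\le\frac32,\qquad f(1/2)\le\frac34\le\frac1\alpha\le\frac9{11},\qquad f(2/3)\ge\frac1\alpha .$$

Note that $\Phi_n=9f(1)+f(1/2)+(n-10)/\alpha$. Thus $\Phi_n-\Psi_n\ge2f(1)-3/\alpha>0$. Also $\Phi_n\ge12f(1)$, because $(n-10)/\alpha\ge21/4>3f(1)$. So it suffices to prove $\Omega(x)\ge\Psi_n$ for $k=3$, and $\Omega(x)\ge\Phi_n$ for $k\ge4$.

Write $\max\{a,b\}=\frac12(a+b)+\frac12|a-b|$. The vertex equalities and the cut constraints give

$$\Omega(x)=\sum_{v\in V}w_v+\frac12\int_{\min w}^{\max w}x\big(\delta(\{v:w_v>t\})\big)\,dt\ \ge\ \sum_{v\in V}w_v+\max w-\min w .$$

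The $2k$ ends of the 1-paths have weight $f(1)$. Hence, for every vertex $z$,

$$\Omega(x)\ge f(1)+\sum_{v\ne z}w_v.\tag{4.4}$$

Take $X,Y,Z$ from Theorem 3.2. By Jensen's inequality, the total weight of $X$ is at least $|X|f(2/3)\ge|X|/\alpha$. Each vertex of $Y$ has weight at least $1/\alpha$.

*Case 1: $Z=\emptyset$.* This is always so when $k=3$. Let $q=6$ if $k=3$, and $q=8$ otherwise. Set aside $q$ ends of 1-paths. The other $n-q$ vertices have average weight at least $1/\alpha$, and this remains true when the lightest of them, $z$, is removed. By (4.4),

$$\Omega(x)\ge(q+1)f(1)+\frac{n-q-1}{\alpha}.$$

For $q=6$ this is $\Psi_n$. For $q=8$ it is at least $\Phi_n$, since $1/\alpha\ge f(1/2)$.

*Case 2: $Z\ne\emptyset$.* Apply (4.4) with $z\in Z$ to get

$$\Omega(x)\ge(2k+1)f(1)+\frac{n-2k-|Z|}{\alpha}+\sum_{v\in Z\setminus\{z\}}w_v.\tag{4.5}$$

Suppose that $k=4$, so that $|Z|\le2$. If $|Z|=1$, the right side of (4.5) is $9f(1)+(n-9)/\alpha\ge\Phi_n$. If $|Z|=2$, both vertices of $Z$ have degree 4, and hence weight at least $f(1/2)$. The right side is again at least $\Phi_n$.

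Suppose that $k\ge5$. Using $|Z|\le2k-6$, $w_v\ge1/2$ and $1/2<1/\alpha$, we obtain

$$\Omega(x)\ge(2k+1)f(1)+\frac{n-4k+6}{\alpha}+\frac{2k-7}{2}.$$

The coefficient of $k$ on the right is $2f(1)-4/\alpha+1\ge\frac{18}{7}-\frac{36}{11}+1=\frac{23}{77}$, so the right side is least at $k=5$. There it exceeds $\Phi_n$ by

$$2f(1)-\frac4\alpha+\frac32-f(1/2)\ge\frac{23}{77}+\frac12-\frac34>0 .\qquad\square$$

**Theorem 4.4.** *Let $n\ge17$ and $11/9\le\alpha\le4/3$.*

1. *If $\alpha_{n-1}\le\alpha$, then $\alpha_n\le\alpha+1/\Psi_n(\alpha)$.*
2. *If $j\in\{1,2\}$ and $\alpha_{n-j}\le\alpha$, then $\alpha_n\le\max\{4/3,\ \alpha+j/\Phi_n(\alpha)\}$.*

*Proof.* Given metric costs $c$, let $x$ be an optimal extreme point of the SEP. If $x$ is a tour, there is nothing to prove. Otherwise $x$ has $k\ge3$ 1-paths. Statement 1 follows from Proposition 4.2 and Lemma 4.3. So does statement 2 when $k\ge4$. When $k=3$, statement 2 follows from Corollary 3.5. □

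None of the results so far depends on a computer calculation. We now supply the values (1.1).

**Theorem 4.5.** *Suppose that $\alpha_{16}\le27/22$, as given by (1.1). Then*

$$\alpha_{17}<\frac97,\qquad\alpha_{18}\le\frac43,\qquad\alpha_{19}\le\frac{29}{21},\qquad\alpha_{20}\le\frac{124}{87}.$$

*In particular, the 4/3 conjecture holds for $n=17$ and $n=18$. The bound $\alpha_{17}\le4/3$ also follows from $\alpha_{15}\le11/9$ alone.*

*Proof.* Apply Theorem 4.4 as shown in Table 1, using statement 1 in the first row and statement 2 in the others. The column "Needed" gives the value of $\Psi_n$ or $\Phi_n$ at which $\alpha+1/\Psi_n$ or $\alpha+j/\Phi_n$ equals the bound in the last column. The third and fourth rows use the result of the second. □

| $n$ | $j$ | $\alpha$ | Value of $\Psi_n$ or $\Phi_n$ | Needed | Bound on $\alpha_n$ |
|---|---|---|---|---|---|
| 17 | 1 | 27/22 | $\Psi_{17}=\frac{154}{17}+\frac{220}{27}>17.20$ | $\frac{154}{9}<17.12$ | less than 9/7 |
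| 18 | 2 | 27/22 | $\Phi_{18}=\frac{198}{17}+\frac{44}{61}+\frac{176}{27}>18.88$ | $\frac{132}{7}<18.86$ | 4/3 |
| 19 | 1 | 4/3 | $\Phi_{19}=21$ | $21$ | 29/21 |
| 20 | 2 | 4/3 | $\Phi_{20}=\frac{87}{4}$ | $\frac{87}{4}$ | 124/87 |
| 17 | 2 | 11/9 | $\Phi_{17}=\frac{81}{7}+\frac{18}{25}+\frac{63}{11}>18.01$ | $18$ | 4/3 |

Table 1. Applications of Theorem 4.4

We end with two remarks on the reach of the method. First, $\Phi_n(4/3)=3(n+9)/4$. So if the 4/3 conjecture fails for the first time at some $n\ge17$, then Theorem 4.4 shows that $\alpha_n\le\frac43\big(1+\frac1{n+9}\big)$.

Second, $\Omega(x)\le n/(2-\alpha)$ for every $x\in S^n$. Even if Proposition 4.2 held for $j=3$, the bound it gave for $n=19$ from $\alpha_{16}=27/22$ would be at least $\frac{27}{22}+\frac{3}{19}\cdot\frac{17}{22}>\frac43$. Reaching 19 cities from this input therefore needs more than a better estimate of $\Omega$.

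## References

[1] Armbruster, S., Mnich, M., Nägele, M.: A (3/2+1/e)-approximation algorithm for ordered TSP. Proceedings of APPROX/RANDOM (2024).

[2] Benoit, G., Boyd, S.: Finding the exact integrality gap for small traveling salesman problems. Mathematics of Operations Research **33** (2008) 921–931.

[3] Bhattacharjee, R.: A four-thirds bound for short trail decompositions of half-integral TSP points. arXiv:2612.42422 (2026).

[4] Boyd, S., Elliott-Magwood, P.: Structure of the extreme points of the subtour elimination polytope of the STSP. RIMS Kôkyûroku Bessatsu **B23** (2010) 33–47.

[5] Boyd, S., Pulleyblank, W.R.: Optimizing over the subtour polytope of the travelling salesman problem. Mathematical Programming **49** (1991) 163–187.

[6] Carr, R., Vempala, S.: On the Held-Karp relaxation for the asymmetric and symmetric traveling salesman problems. Mathematical Programming **100** (2004) 569–587.

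[7] Cook, W., Hougardy, S., Petrich, M.: Extending exact integrality gap computations for the metric TSP. Preprint (2026). Lists of all extreme points for $n\le15$: doi:10.60507/FK2/JK95PC.

[8] Cornuéjols, G., Fonlupt, J., Naddef, D.: The traveling salesman problem on a graph and some related integer polyhedra. Mathematical Programming **33** (1985) 1–27.

[9] Goemans, M.X.: Worst-case comparison of valid inequalities for the TSP. Mathematical Programming **69** (1995) 335–349.

[10] Goemans, M.X.: Minimum bounded degree spanning trees. Proceedings of FOCS (2006) 273–282.

[11] Jain, K.: A factor 2 approximation algorithm for the generalized Steiner network problem. Combinatorica **21** (2001) 39–60.

[12] Jin, B., Klein, N., Williamson, D.P.: A 4/3-approximation algorithm for half-integral cycle cut instances of the TSP. Proceedings of IPCO (2023). arXiv:2211.04639.

[13] Karlin, A., Klein, N., Oveis Gharan, S.: A (slightly) improved bound on the integrality gap of the subtour LP for TSP. Proceedings of FOCS (2022). arXiv:2105.10043.

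[14] Pritchard, D.: k-edge-connectivity: approximation and LP relaxation. arXiv:1004.1917 (2010).

[15] Shmoys, D.B., Williamson, D.P.: Analyzing the Held-Karp TSP bound: a monotonicity property with application. Information Processing Letters **35** (1990) 281–285.

[16] Singh, M., Lau, L.C.: Approximating minimum bounded degree spanning trees to within one of optimal. Proceedings of STOC (2007) 661–670.

[17] Villa, T., Vercesi, E., Barta, J., Mastrolilli, M.: The integrality gap of the traveling salesman problem is 4/3 if the LP solution has at most n+6 non-zero components. Preprint (2025).

[18] Wolsey, L.A.: Heuristic analysis, linear programming and branch and bound. Mathematical Programming Study **13** (1980) 121–134.
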